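\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the Limits of Minimizing Regret in Receding Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin, Furieri, D\"orfler, Lygeros, and Ferrari-Trecate proposed to control a constrained linear system by repeatedly minimizing, over $T$ steps, the regret relative to a clairvoyant policy. Their main theorem states that, with $\mathcal H_\infty$ terminal ingredients, the closed-loop regret gain is at most the level $\gamma$ used in planning. We show that this bound is false and determine the best bound that can replace it. Let $\gamma$ be fixed, let $T\ge2$, and let the plan be recomputed at every step. Without state and input constraints, the supremum of the regret gain over all plants that meet their assumptions is exactly $\gamma\sqrt T$. With constraints, the gain is finite for each instance, but it admits no bound in terms of $\gamma$, $T$, and the dimensions. We then tighten the concavity constraint of the planner by a margin $\theta\in(0,1]$. Planning remains convex and recursively feasible, and the supremum of the gain under convex constraints becomes exactly $\gamma\sqrt{1+(T-1)/\theta}$. The lower bounds use plants with at most $3T+5$ states and with delays comparable to the horizon.
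\end{abstract}

\section{Introduction}
Regret-optimal control compares a causal controller with a clairvoyant policy that knows all disturbances in advance, and seeks the smallest gain from the disturbance to the excess cost. For unconstrained linear quadratic problems, optimal controllers follow from reductions to $\mathcal H_\infty$ synthesis and to the Nehari problem \cite{goel,sabag}. Over a finite horizon, safety constraints can be included through semidefinite programming \cite{safe,didier}.

Receding horizon control is the usual way to extend such designs to an infinite horizon. For the $\mathcal H_\infty$ criterion, nothing is lost in this step. Goulart, Kerrigan, and Alamo \cite{goulart} showed that planning at level $\gamma$ with suitable terminal ingredients yields a closed-loop $\ell_2$ gain of at most $\gamma$. Martin et al.\ \cite{martin} subtract the finite horizon clairvoyant cost from the planning objective. They prove recursive feasibility, state that the closed-loop regret gain is again at most $\gamma$ \cite[Th.~2]{martin}, and ask for tighter guarantees.\footnote{Statements and equations of \cite{martin} are cited from its arXiv version.}

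Regret, however, depends on the benchmark, and the benchmark changes whenever the plan is recomputed. In decision theory, it is known that a minimax regret agent who disregards forgone alternatives can reverse earlier plans \cite{hayashi,halpern}. Those results concern consistency and do not bound a closed-loop gain. Regret analyses of predictive control such as \cite{yu,lin} treat controllers that minimize cost given external predictions, and \cite{karapetyan} bounds the regret of an $\mathcal H_\infty$ controller through the gap between the realized and the worst-case disturbance. To our knowledge, the worst-case performance of the scheme of \cite{martin} as a function of its horizon has not been determined.

\emph{Contributions:} We embed the scheme of \cite{martin} in a family indexed by a concavity margin $\theta\in[0,1]$, where $\theta=0$ is the original scheme. Let $\overline\gamma$ be the closed-loop regret gain. Under the assumptions of \cite{martin}, for a fixed level $\gamma$, a horizon $T\ge2$, and re-planning at every step, we prove that the supremum of $\overline\gamma^2/\gamma^2$ over all instances is as follows.
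\begin{center}
\begin{tabular}{l|cc}
 & no constraints & convex constraints\\ \hline
$\theta=0$ & $T$ & $\infty$\\
$0<\theta\le1$ & $T$ & $1+(T-1)/\theta$
\end{tabular}
\end{center}
According to \cite[Th.~2]{martin}, the entries of the first row would be at most $1$. The infinite entry already occurs with $T=2$, eleven states, three inputs, and a safe set described by two linear inequalities. We also prove that the gain is finite for each fixed instance, which recovers the qualitative bounded regret claim of \cite{martin}. Last, if $\theta>0$ and the plan is recomputed every $s$ steps, the ratio is at most $1+\lceil(T-1)/s\rceil/\theta$. We prove that this bound is tight only for $s=1$.

\emph{Organization:} Section~\ref{sec:prelim} describes the scheme and its basic properties. Section~\ref{sec:upper} presents the upper bounds, and Section~\ref{sec:lower} constructs instances that match them. Section~\ref{sec:num} gives a scalar counterexample that can be checked by hand, and Section~\ref{sec:concl} concludes. Proofs are collected in the appendix.

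\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, and $\|\cdot\|$ for the $\ell_2$ norm of a sequence indexed by $t\ge0$. Boldface letters denote finite horizon signals and operators, $w_{i:j}=(w_i,\dots,w_j)$, and $|\bu|_R^2=\sum_k|u_k|_R^2$. The constant $C$ may change from line to line.

\section{Problem Statement and Preliminaries}\label{sec:prelim}
We adopt the setting of \cite{martin}. The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad w_t\in\W,
\end{equation}
and it must satisfy $(x_t,u_t)\in\Z$. The sets $\W$ and $\Z$ and the terminal set $\Z_f$ are closed and convex with the origin as an interior point, and $\W$ is bounded. The stage cost is $\ell(x,u)=|x|_Q^2+|u|_R^2$, with $Q\succeq0$ and $R\succ0$. Throughout, $T\ge2$. The cost from $x_0=x$ and the clairvoyant cost are
\[
J_T(x,\bu,\bw)=\sum_{k=0}^{T-1}\ell(x_k,u_k),\qquad J_T^c(x,\bw)=\min_{\bu\in\R^{mT}}J_T(x,\bu,\bw).
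\]
The infinite horizon clairvoyant cost $J_\infty^c$ is defined in the same way. The following assumptions are those of \cite{martin}.

\begin{assumption}\label{a1}
The pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ has no unobservable mode on the unit circle.
\end{assumption}
\begin{assumption}\label{a2}
The terminal weight satisfies $0\prec P\prec\gamma_f^2I$ and
\[
P=Q+A^\top\bar PA-A^\top\bar PB(R+B^\top\bar PB)^{-1}B^\top\bar PA,\qquad \bar P=P+P(\gamma_f^2I-P)^{-1}P.
\]
\end{assumption}
Let $K_f=-(R+B^\top\bar PB)^{-1}B^\top\bar PA$ be the associated $\mathcal H_\infty$ gain,\footnote{In \cite{martin}, the last $\bar P$ is misprinted as $P$. The proofs there use the saddle point gain given here.} and let $A_f=A+BK_f$.
\begin{assumption}\label{a3}
For all $x\in\Z_f$ and $w\in\W$, we have $(x,K_fx)\in\Z$ and $A_fx+w\in\Z_f$.
\end{assumption}
We fix a level $\gamma\ge\gamma_f$. Completing squares gives the standard inequality \cite{basar}
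\begin{equation}\label{eq:diss}
\ell(x,K_fx)+|A_fx+w|_P^2-\gamma^2|w|^2\le|x|_P^2\qquad\forall x,w\in\R^n.
\end{equation}
By \eqref{eq:diss} with $w=0$ and Assumption~\ref{a1}, $A_f$ is Schur stable.

\subsection{The Receding Horizon Scheme}
The planning objective is the quadratic form
\[
F(x,\bu,\bw)=J_T(x,\bu,\bw)-J_T^c(x,\bw)+|x_T|_P^2-\gamma^2|\bw|^2.
\]
A \emph{plan} is an affine map $\pi(\bw)=\bar\bu+\bM\bw$ with $\bM$ strictly block lower triangular. For $\theta\in[0,1]$, let $\Pi_\theta(x)$ be the set of plans that, starting from $x$, ensure $(x_k,u_k)\in\Z$ for $k<T$ and $x_T\in\Z_f$ for all $\bw\in\W^T$, and that satisfy
\begin{equation}\label{eq:qmi}
F(0,\bM\bw,\bw)\le-\theta J_T^c(0,\bw)\qquad\forall\bw\in\R^{nT}.
\end{equation}
For $\theta=0$, this is the concavity condition \cite[(17)]{martin}. For $\theta=1$, it is the concavity condition of the $\mathcal H_\infty$ scheme \cite{goulart}. For every $\theta$, a Schur complement turns \eqref{eq:qmi} into a linear matrix inequality in $\bM$. Increasing $\theta$ may shrink the set of feasible states. By \eqref{eq:diss}, however, the plan generated by $u_k=K_fx_k$ belongs to $\Pi_1(x)$ for all $x\in\Z_f$.

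The scheme solves the convex problem
\begin{equation}\label{eq:V}
V(x)=\min_{\pi\in\Pi_\theta(x)}\ \max_{\bw\in\W^T}F(x,\pi(\bw),\bw),
\end{equation}
follows a minimizer for $s\in\{1,\dots,T\}$ steps, and repeats. For $\theta=0$, this is the scheme of \cite{martin}, where $\bar\bu$ is written as a free matrix times $x$. That parametrization is no restriction if $x\ne0$. If $x=0$, every minimizer of \eqref{eq:V} has $\bar\bu=0$, because $K_f$ attains the value zero and $F(0,\bar\bu,0)\ge|\bar\bu|_R^2$.

An \emph{instance} consists of data as above that satisfy Assumptions~\ref{a1}--\ref{a3}, a level $\gamma\ge\gamma_f$, and a state $x_0$ with $\Pi_\theta(x_0)\ne\emptyset$. For $\theta=0$, these are the hypotheses of \cite[Th.~2]{martin}. An instance is \emph{unconstrained} if $\Z=\R^{n+m}$ and $\Z_f=\R^n$. Let $J_\infty(w)$ be the total closed-loop cost. Following \cite[(22)]{martin}, the \emph{regret gain} is
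\[
\overline\gamma=\inf\Big\{\kappa\ge0:\ \sup_w\big[J_\infty(w)-J_\infty^c(x_0,w)-\kappa^2\|w\|^2\big]<\infty\Big\},
\]
where $w$ ranges over the square summable sequences with values in $\W$. Any finite offset is allowed, so transients do not contribute to $\overline\gamma$.

\subsection{Saddle Points and Shifted Plans}
\begin{lemma}\label{le:saddle}
The matrices $\bM$ that satisfy \eqref{eq:qmi} form a bounded set. If $\Pi_\theta(x)\ne\emptyset$, then the minimum in \eqref{eq:V} is attained and $V(x)\ge0$. Moreover, there is $\bo\in\W^T$ such that every minimizer $\pi^\star$ satisfies
\begin{align}
F(x,\pi(\bo),\bo)&\ge V(x)+|\pi(\bo)-\pi^\star(\bo)|_R^2&&\forall\pi\in\Pi_\theta(x),\label{eq:growu}\\
F(x,\pi^\star(\bw),\bw)&\le V(x)-\theta J_T^c(0,\bw-\bo)&&\forall\bw\in\W^T.\label{eq:groww}
\end{align}
\end{lemma}
We call $\bo$ the \emph{anticipated disturbance} at $x$. By \eqref{eq:growu}, all minimizers have the same first input. For $s=1$, the closed loop therefore does not depend on how ties are broken.

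Given a plan $\pi$ at $x$, extend it by $u_k=K_fx_k$ for $k\ge T$. Once $w_{0:s-1}$ is fixed, steps $s,\dots,s+T-1$ of the extension form a plan at $x_s$, which we call the \emph{shifted plan} $\pi^+$.

\begin{lemma}\label{le:shift}
Let $\bw'=w_{0:T-1}$ and $\bw^+=w_{s:s+T-1}$. For any plan $\pi$ and any real disturbances,
\begin{equation}\label{eq:shift}
F(x_s,\pi^+(\bw^+),\bw^+)+\Delta\le F(x,\pi(\bw'),\bw')+\gamma^2|w_{0:s-1}|^2,
\end{equation}
where $\Delta=\sum_{k<s}\ell(x_k,u_k)+J_T^c(x_s,\bw^+)-J_T^c(x,\bw')\ge0$. If $\pi\in\Pi_\theta(x)$ and $w_{0:s-1}\in\W^s$, then $\pi^+\in\Pi_\theta(x_s)$.
\end{lemma}
The scheme is thus recursively feasible and safe for every $\theta$. For $\theta=0$, this is \cite[Th.~1]{martin}, and the shifting argument goes back to \cite{goulart}.

\section{Guarantees of Receding Horizon Regret Minimization}\label{sec:upper}
The proof of \cite[Th.~2]{martin} asserts that $V$ decreases at each step by the realized stage regret, up to $\gamma^2|w_t|^2$. Lemma~\ref{le:shift} only provides a decrease by $\Delta$, with $\bw^+$ equal to the next anticipated disturbance. The applied input is therefore judged against disturbances that may never occur. We now show what can be deduced from this weaker property.

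\subsection{Finite Gain for Each Instance}
\begin{theorem}\label{th:finite}
Let $s=1$ and $\theta\in[0,1]$. For each instance, there is $C$ such that the closed loop satisfies $\|x\|^2+\|u\|^2\le C(1+\|w\|^2)$ for all square summable $w$ with values in $\W$. In particular, $\overline\gamma<\infty$, and $x_t\to0$ for all such $w$.
\end{theorem}
As in \cite{chisci}, we show that the deviation $u_t-K_fx_t$ is square summable. The additional step is to treat each change of plan as a fictitious disturbance, which is possible because $\W$ has nonempty interior. The constant $C$ depends on the instance.

\subsection{Bounds That Hold for All Plants}
\begin{theorem}\label{th:upper}
Let $\theta\in(0,1]$, $1\le s\le T$, and $\Gamma=1+\lceil(T-1)/s\rceil/\theta$. For every instance and every choice of minimizers,
\[
J_\infty(w)\le\Gamma\big(\gamma^2\|w\|^2+V(x_0)+J_T^c(x_0,\bo^0)\big),
\]
where $\bo^0$ is the anticipated disturbance at $x_0$. Hence $\overline\gamma^2\le\Gamma\gamma^2$.
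\end{theorem}
The proof regards the clairvoyant trajectory under the anticipated disturbance as a forecast of the closed loop. The decrease of $V$ bounds the squared revisions of this forecast, and each realized output is an initial forecast plus at most $\lceil(T-1)/s\rceil$ revisions. Decompositions of prediction errors into successive revisions are familiar in online optimization, see for instance \cite{chen}. Here, the forecasts are generated by the planner itself.

Without constraints, the margin comes for free.
\begin{corollary}\label{cor:unc}
For an unconstrained instance and $s=1$, the control law is the same for all $\theta\in[0,1]$, and $\overline\gamma^2\le T\gamma^2$.
\end{corollary}

\section{Matching Lower Bounds}\label{sec:lower}
Theorem~\ref{th:upper} bounds the whole cost and makes no use of the term $J_\infty^c$. Our main result shows that, for $s=1$, it is nevertheless optimal as a regret bound.

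\begin{theorem}\label{th:lower}
Let $T\ge2$, $s=1$, and $\theta\in[0,1]$.
\begin{enumerate}
\item[(a)] The supremum of $\overline\gamma^2/\gamma^2$ over unconstrained instances is $T$. It is approached with $n=3T+3$ and $m=2$.
\item[(b)] The supremum over all instances is $1+(T-1)/\theta$ if $\theta>0$, and it is infinite if $\theta=0$. It is approached with $n=3T+5$, $m=3$, and $\Z$ an intersection of two half-spaces.
\end{enumerate}
In both cases, the instances can be taken with $x_0=0$, $Q\succ0$, $\gamma=\gamma_f=1$, and $\W$ a box.
\end{theorem}
For $\theta>0$ and $T\ge3$, Theorems~\ref{th:upper} and~\ref{th:lower}(b) imply that every $s\ge2$ has a strictly smaller worst-case ratio than $s=1$. A benefit of infrequent re-planning was observed numerically, for a variant of the scheme, in \cite[Sec.~V]{martin}.

\subsection{A Plant That Misleads the Planner}
Fix $\eta\in(0,1)$, a delay $L\in\{0,1\}$, and a polynomial $c(\zeta)=\sum_{k=0}^{T-1}c_k\zeta^k$ with positive coefficients. Let $\rho=1-\eta$ and $\alpha=\sqrt\rho$. A scalar disturbance $d_t$ and an input $u_t=(r_t,v_t)$ generate the signals
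\begin{equation}\label{eq:plant}
\nu_t=\rho\nu_{t-1}+\eta d_t,\qquad
g_t=\frac\alpha\eta(\nu_t-\nu_{t-1})+r_{t-L},\qquad
h_t=\sum_{k=0}^{T-1}c_k\nu_{t-k}+v_{t-T+1}.
\end{equation}
Note that $g_t=\alpha(d_t-\nu_{t-1})+r_{t-L}$. The state $x_t\in\R^{3T+3}$ stores $\nu_{t-j}$, $r_{t-j}$, and $v_{t-j}$ for $j=1,\dots,T+1$, with $\nu_{t-1}$ first. This defines $A$ and $B$, and the eigenvalues of $A$ are $0$ and $\rho$. Define $Q_0\succeq0$ by
\[
|x_t|_{Q_0}^2=g_{t-T}^2+h_{t-1}^2.
\]
For $\epsilon\ge0$, we consider
\begin{equation}\label{eq:reg}
x_{t+1}=Ax_t+Bu_t+E_\epsilon w_t,\qquad E_\epsilon=\operatorname{diag}(\eta,\epsilon,\dots,\epsilon),\qquad Q=Q_0+\epsilon I,\qquad R=\epsilon I.
\end{equation}
For $\epsilon=0$, this is \eqref{eq:plant}, with $d_t$ the first entry of $w_t$. For $\epsilon>0$, the change of state $x\mapsto E_\epsilon^{-1}x$ gives a system of the form \eqref{eq:sys} with positive definite weights. The assumptions are understood in those coordinates.

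The idea is as follows. The output $g$ is charged $T$ steps late, so the finite horizon benchmark does not see it. It uses up almost all of the disturbance penalty, and this makes the planner anticipate a disturbance that resets $\nu$ to zero. The planner then has no reason to act. If instead $d_t\equiv1$, then $\nu_t\to1$ and the stage cost tends to $(\sum_kc_k)^2$, while the clairvoyant policy pays almost nothing. The next lemma shows that feasibility only requires a bound on a weighted sum of the squares $c_k^2$.

A \emph{strategy} is a bounded, strictly causal linear operator $w\mapsto u$ on $\ell_2$. We call it \emph{$\theta$-contractive} if there is $\kappa<1$ such that, for $\epsilon=0$ and $x_0=0$,
\begin{equation}\label{eq:contr}
\theta\sum_{t<T}\ell(x_t,u_t)+\sum_{t\ge T}\ell(x_t,u_t)\le\kappa\|w\|^2\qquad\forall w\in\ell_2.
\end{equation}

\begin{lemma}\label{le:strat}
Suppose that $\sigma^2:=\theta\sum_{k=0}^{T-2}c_k^2+c_{T-1}^2<1$. For all sufficiently small $\eta$, the following hold.
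\begin{enumerate}
\item[(a)] If $L=1$ and $\theta=1$, there is a $1$-contractive strategy.
\item[(b)] If $L=0$ and $\theta\in[0,1]$, there is a $1$-contractive strategy, and there is a $\theta$-contractive strategy with $r_1=0$ for all $w$.
\end{enumerate}
\end{lemma}

Fix such an $\eta$, and let $\bM$ consist of the first $T$ steps of the strategy in (a) or of the second strategy in (b). Let $\U=\R^{2T}$ in case (a), and let $\U=\{\bu:r_0=0\}$ in case (b). Write $\bar w=(1,0,\dots,0)$.

\begin{lemma}\label{le:reg}
In either case of Lemma~\ref{le:strat}, there are $\delta>0$, a constant $C$, and a sequence $\epsilon\downarrow0$ along which the following hold with $\gamma=\gamma_f=1$.
\begin{enumerate}
\item[(i)] Assumptions~\ref{a1} and~\ref{a2} hold, and the coefficients of $F$ converge.
\item[(ii)] For all $\bw$, $F(0,\bM\bw,\bw)\le-\theta J_T^c(0,\bw)-\delta|\bw|^2$.
\item[(iii)] The restriction of $F(x,\cdot,\cdot)$ to $\U\times\R^{nT}$ has a unique stationary point $(\bU_\epsilon x,\bO_\epsilon x)$. In case (b), $\bU_\epsilon\to0$.
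\item[(iv)] Let $K_\epsilon$ be the first block row of $\bU_\epsilon$. The trajectory from the origin under $u_t=K_\epsilon x_t$ and $w_t\equiv\bar w$ satisfies $|x_t|\le C$. Its stage cost has a limit $j_\epsilon$ as $t\to\infty$, and $j_\epsilon\to c(1)^2$.
\item[(v)] If $w_t=\bar w$ for $t<N$ and $w_t=0$ afterwards, then $J_\infty^c(0,w)\le C(\epsilon N+1)$.
\end{enumerate}
\end{lemma}
Theorem~\ref{th:lower}(a) follows by taking $L=1$ and $c_k=\sigma/\sqrt T$ with $\sigma$ close to one.

\subsection{The Effect of Constraints}
For $\theta<1$, Lemma~\ref{le:strat}(b) allows larger coefficients. For $\theta=0$, it leaves $c_0,\dots,c_{T-2}$ unrestricted. To use it, we need a constraint that forces $r_t=0$ in closed loop but does not restrict $K_f$. We append the decoupled system
\begin{equation}\label{eq:aux}
a_{t+1}=w_t^a,\qquad b_{t+1}=a_t+q_t+w_t^b,\qquad |w_t^a|\le\lambda,\quad|w_t^b|\le\lambda,
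\end{equation}
with input $q_t$ and stage cost $\frac12(a_t^2+b_t^2+q_t^2)$. Its $\mathcal H_\infty$ law at level one is $q=-\frac23a$, which keeps $|b|\le\frac43\lambda$. The regret planner prefers $q=-\frac12a$, so a small constant disturbance holds $b$ at $\frac32\lambda$. With the safe set
\begin{equation}\label{eq:Z}
\Z=\big\{|r|\le\Lambda\big(\tfrac32\lambda-b\big)\big\}
\end{equation}
and $\Lambda$ large, the planner thereby gives up the input $r$ at the next step. The anticipated disturbance makes this look harmless, and the same choice is repeated at every step.

\section{Numerical Example}\label{sec:num}
The bound $\overline\gamma\le\gamma$ fails even for a scalar plant without additional delays. Take the unconstrained instance with $A=2$, $B=Q=R=1$, $\W=[-1,1]$, $T=2$, $x_0=0$, and $\gamma^2=\gamma_f^2=6$, and let $s=1$. Assumption~\ref{a2} holds with $P=(23+\sqrt{649})/10\approx4.848$, and $J_2^c(x,\bw)=x^2+\frac12(2x+w_0)^2$. Eliminating $(u_1,w_1)$ from the stationarity conditions of $F$ leaves
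\[
u_0^2+P(2x+u_0+w_0)^2-\tfrac12(2x+w_0)^2-6w_0^2,
\]
which is stationary at
\[
u_0=-\frac{24P}{11P+13}\,x\approx-1.754\,x.
\]
Both entries of the stationary disturbance are approximately $0.116x$, so they lie in $\W$ for $|x|\le2$. On this interval, the optimality test in Appendix~\ref{app:lower}, with $\bM$ generated by $K_f$, shows that $u_0$ is the receding horizon law. Under $w_t\equiv1$, the state stays in $[0,2]$, and the steady states are as follows.
\begin{center}
\begin{tabular}{l|ccc}
policy & $x$ & $u$ & stage cost\\ \hline
clairvoyant & $-0.500$ & $-0.500$ & $0.500$\\
$\mathcal H_\infty$ law $K_f$ & $1.083$ & $-2.083$ & $5.509$\\
scheme of \cite{martin} & $1.326$ & $-2.326$ & $7.168$
\end{tabular}
\end{center}
Applying this disturbance for $N$ steps and letting $N\to\infty$ gives $\overline\gamma^2>6.66>\gamma^2$.

\section{Conclusion}\label{sec:concl}
For a fixed design level and re-planning at every step, we determined the worst-case gain of receding horizon regret minimization with $\mathcal H_\infty$ terminal ingredients. The design level is exceeded by a factor of up to $\sqrt T$ without constraints, and by an arbitrarily large factor with constraints. Imposing the concavity condition of $\mathcal H_\infty$ predictive control restores the factor $\sqrt T$ under convex constraints. We leave open the exact worst case for $s>1$, the joint dependence on the horizon and the state dimension, and variants that update $\gamma$ online.

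\appendices

\section{Proof of Lemma~\ref{le:saddle}}
By \eqref{eq:qmi}, $|\bM\bw|_R^2\le\gamma^2|\bw|^2+J_T^c(0,\bw)$ for all $\bw$, which bounds $\bM$. The set $\Pi_\theta(x)$ is closed and convex. The inner maximum in \eqref{eq:V} is continuous in $\pi$ and is at least $F(x,\bar\bu,0)$, which is nonnegative and coercive in $\bar\bu$. Hence the minimum is attained and $V(x)\ge0$.

The function $F(x,\pi(\bw),\bw)$ is continuous, convex in $\pi$, and concave in $\bw$. For such a function on a product of convex sets, one of which is compact, infimum and supremum can be interchanged \cite{sion}. Let $\bo$ maximize the upper semicontinuous function $\inf_\pi F(x,\pi(\bw),\bw)$ over $\W^T$. Then $(\pi^\star,\bo)$ is a saddle point for every minimizer $\pi^\star$.

Expand the objective around this point, separately in $\pi$ and in $\bw$. By optimality, the first-order terms are nonnegative and nonpositive, respectively. The second-order term in $\pi$ is at least $|\pi(\bo)-\pi^\star(\bo)|_R^2$. By \eqref{eq:qmi}, the one in $\bw$ is at most $-\theta J_T^c(0,\bw-\bo)$. \hfill$\square$

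\section{Proof of Lemma~\ref{le:shift}}
Summing \eqref{eq:diss} over $k=T,\dots,T+s-1$ gives
\[
\sum_{k<T+s}\big(\ell(x_k,u_k)-\gamma^2|w_k|^2\big)+|x_{T+s}|_P^2\le\sum_{k<T}\big(\ell(x_k,u_k)-\gamma^2|w_k|^2\big)+|x_T|_P^2,
\]
which rearranges to \eqref{eq:shift}. The inputs $u_{0:s-1}$, followed by the clairvoyant inputs from $x_s$ and truncated at time $T$, are a candidate in the definition of $J_T^c(x,\bw')$. Thus $\Delta\ge0$.

If $\pi\in\Pi_\theta(x)$ and $w_{0:s-1}\in\W^s$, then $\pi^+$ satisfies the safety and terminal constraints by Assumption~\ref{a3}. Its linear part $\bM^+$ depends only on $\bM$. Apply \eqref{eq:shift} with $x=0$, $\bar\bu=0$, and $w_{0:s-1}=0$. Then $\Delta=J_T^c(0,\bw^+)-J_T^c(0,\bw')$, and
\[
F(0,\bM^+\bw^+,\bw^+)\le-\theta J_T^c(0,\bw')-\Delta=-\theta J_T^c(0,\bw^+)-(1-\theta)\Delta.
\]
Hence $\bM^+$ satisfies \eqref{eq:qmi}. \hfill$\square$

\section{Proof of Theorem~\ref{th:finite}}
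Let $\pi^t$ be a minimizer at $x_t$, and define
\[
e_t=u_t-K_fx_t,\qquad D_t=V(x_t)-V(x_{t+1})+\gamma^2|w_t|^2,\qquad S_t=\sum_{j=0}^{T-1}\big(D_{t+j}+|w_{t+j}|^2\big).
\]
By Lemma~\ref{le:shift}, the shift of $\pi^t$ is feasible at $x_{t+1}$, with worst-case value at most $V(x_{t+1})+D_t$. Thus $D_t\ge0$, and $\sum_tD_t\le V(x_0)+\gamma^2\|w\|^2$. We prove $|e_{t+T}|^2\le CS_t$ by combining two estimates.

\emph{An estimate for all $S_t$.} Let $\bar e_k^{\,t}$ be the value of $u_k-K_fx_k$ at step $k$ of $\pi^t$ under zero disturbance, with $\bar e_T^{\,t}=0$. By \eqref{eq:growu}, $\pi^{t+1}$ and the shift of $\pi^t$ differ by at most $C\sqrt{D_t}$ at the anticipated disturbance of $x_{t+1}$. The set $\W$ and the linear parts of all feasible plans are bounded. Therefore
\begin{equation}\label{eq:chain}
|\bar e_k^{\,t+1}-\bar e_{k+1}^{\,t}|\le C\big(1+\sqrt{D_t}\big),\qquad 0\le k<T.
\end{equation}
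Since $e_{t+T}=\bar e_0^{\,t+T}$, chaining $T$ of these inequalities gives $|e_{t+T}|^2\le C(1+S_t)$.

\emph{An estimate for small $S_t$.} Set $\hat\pi^0=\pi^t$. Given a plan $\hat\pi^k$ at $x_{t+k}$ with first input $\hat u_k$, let
\[
\hat w_k=w_{t+k}+B(u_{t+k}-\hat u_k),
\]
and let $\hat\pi^{k+1}$ be the shift of $\hat\pi^k$ after the disturbance $\hat w_k$. This is a plan at $x_{t+k+1}$. If $\hat w_0,\dots,\hat w_{k-1}\in\W$, Lemma~\ref{le:shift} shows that $\hat\pi^k$ is feasible, with worst-case value at most $V(x_t)+\gamma^2\sum_{j<k}|\hat w_j|^2$. For $k\le T$, we also have $V(x_t)-V(x_{t+k})\le S_t$. Hence \eqref{eq:growu} yields
\begin{equation}\label{eq:fict}
|u_{t+k}-\hat u_k|_R^2\le S_t+\gamma^2\sum_{j<k}|\hat w_j|^2.
\end{equation}
The origin is interior to $\W$. Induction on $k$ therefore gives constants $C$ and $S_*>0$, independent of $t$, such that $S_t\le S_*$ implies $|\hat w_k|^2\le CS_t$ and $\hat w_k\in\W$ for all $k<T$. After $T$ shifts, only the appended law $K_f$ remains, so $\hat u_T=K_fx_{t+T}$. Then \eqref{eq:fict} gives $|e_{t+T}|^2\le CS_t$.

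For $S_t>S_*$, the same conclusion follows from the first estimate. By \eqref{eq:chain}, $e_0,\dots,e_{T-1}$ are bounded independently of $w$. Summing over $t$ gives $\|e\|^2\le C(1+\|w\|^2)$. The theorem follows because $x_{t+1}=A_fx_t+Be_t+w_t$ and $A_f$ is Schur stable. \hfill$\square$

\section{Proofs of Theorem~\ref{th:upper} and Corollary~\ref{cor:unc}}
Let $z_k=(R^{1/2}u_k,Q^{1/2}x_{k+1})$, so that $J_T=|x_0|_Q^2+|z_{0:T-2}|^2+|u_{T-1}|_R^2$. For given $(x,\bw)$, the achievable vectors $z_{0:T-2}$ form a translate of a fixed subspace $\mathcal L$. Let $\by(x,\bw)$ be the element of least norm in this translate. Then $\by$ is linear, takes values in $\mathcal L^\perp$, and satisfies
\[
J_T^c(x,\bw)=|x|_Q^2+|\by(x,\bw)|^2.
\]

For each planning time $t\in\{0,s,2s,\dots\}$, let $\bo^t$ be the anticipated disturbance at $x_t$, and let $\by^t=\by(x_t,\bo^t)$. We index the blocks of $\by^t$ by $t,\dots,t+T-2$. With $z_t$ now denoting the closed-loop outputs, split
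\[
(z_{t:t+s-1},\by^{t+s})=(\bp_1^t,\bp_2^t)
\]
into its first $T-1$ blocks and its last $s$ blocks. Let $\bw'$ consist of the first $T$ blocks of $(w_{t:t+s-1},\bo^{t+s})$.

Apply \eqref{eq:shift} to the minimizer used at time $t$, with $\bw^+=\bo^{t+s}$. Bound its left-hand side by \eqref{eq:growu} and its right-hand side by \eqref{eq:groww}. This gives
\begin{equation}\label{eq:dec}
V(x_{t+s})+\Delta+\theta|\by(x_t,\bw')-\by^t|^2\le V(x_t)+\gamma^2|w_{t:t+s-1}|^2.
\end{equation}
The vector $\bp_1^t$ is achievable from $(x_t,\bw')$, so $\bp_1^t-\by(x_t,\bw')\in\mathcal L$. By orthogonality,
\begin{align*}
\Delta&=|\bp_1^t|^2+|\bp_2^t|^2-|\by(x_t,\bw')|^2=|\bp_1^t-\by(x_t,\bw')|^2+|\bp_2^t|^2,\\
|\bp_1^t-\by^t|^2&=|\bp_1^t-\by(x_t,\bw')|^2+|\by(x_t,\bw')-\by^t|^2.
\end{align*}
We insert these identities in \eqref{eq:dec} and sum over the planning times. Since $\theta\le1$ and $V\ge0$,
\begin{equation}\label{eq:rev}
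\sum_t\big(\theta|\bp_1^t-\by^t|^2+|\bp_2^t|^2\big)\le V(x_0)+\gamma^2\|w\|^2.
\end{equation}

Consider the sequences $Y^t=(z_{0:t-1},\by^t,0,0,\dots)$, which converge entrywise to $z$. The increment $Y^{t+s}-Y^t$ equals $\bp_1^t-\by^t$ on the times $t,\dots,t+T-2$, equals $\bp_2^t$ on the next $s$ times, and vanishes elsewhere. Consequently, each $z_\tau$ is a sum $f_0+f_1+\dots+f_p$. Here $f_0$ is the block at time $\tau$ of either $\by^0$ or exactly one $\bp_2^t$. The other terms are the blocks at time $\tau$ of $\bp_1^t-\by^t$, for the planning times $t\in[\tau-T+2,\tau]$. Thus $p\le\lceil(T-1)/s\rceil$, and the Cauchy--Schwarz inequality gives
\[
|z_\tau|^2\le\Gamma\Big(|f_0|^2+\theta\sum_{i=1}^p|f_i|^2\Big).
\]
Summing over $\tau$, and using \eqref{eq:rev} and $J_\infty(w)=|x_0|_Q^2+\|z\|^2$, proves Theorem~\ref{th:upper}.

For an unconstrained instance, $\Pi_\theta(x)$ is nonempty and $\bar\bu$ is free. Interchanging minimum and maximum gives
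\[
V(x)=\max_{\bw\in\W^T}\ \min_{\bu}F(x,\bu,\bw),
\]
which does not depend on $\theta$. A minimizer for $\theta=1$ is therefore a minimizer for every $\theta$. The first input is unique, so the control laws coincide. Theorem~\ref{th:upper} with $\theta=s=1$ completes the proof of Corollary~\ref{cor:unc}. \hfill$\square$

\section{Proof of Lemma~\ref{le:strat}}
We identify $\zeta$ with the unit delay. All strategies below depend only on $d$. The left-hand side of \eqref{eq:contr} equals
\begin{equation}\label{eq:wcost}
\|g\|^2+\theta\sum_{t\le T-2}h_t^2+\sum_{t\ge T-1}h_t^2.
\end{equation}

\emph{(a)} For $\tau\in[0,c(1)]$ and an integer $p\ge1$, let
\[
\psi(\zeta)=c(\zeta)-\frac\tau p\,\zeta^T(1+\zeta+\dots+\zeta^{p-1}).
\]
The squares of its coefficients sum to $\bar\sigma^2=\sigma^2+\tau^2/p$. Fix $p$ so large that $\bar\sigma^2<1$ for all such $\tau$. The quantity $\psi(1)^2-\bar\sigma^2$ is positive at $\tau=0$ and negative at $\tau=c(1)$, so we may choose $\tau$ with $\psi(1)^2=\bar\sigma^2$.

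On the unit circle, $|\psi|^2=\bar\sigma^2+2\operatorname{Re}f$ for a real polynomial $f$ with $f(0)=0$. Our choice of $\tau$ gives $f(1)=0$. Hence $f=\zeta(1-\zeta)\phi$ for a real polynomial $\phi$ that does not depend on $\eta$. Consider the strategy
\[
r=\frac\eta\alpha\,\zeta\phi(\zeta)\nu,\qquad v=-\frac\tau p(\zeta+\dots+\zeta^p)\nu.
\]
It yields
\[
d=\frac{1-\rho\zeta}{\eta}\,\nu,\qquad g=\Big(\frac\alpha\eta(1-\zeta)+\frac\eta\alpha\zeta^2\phi(\zeta)\Big)\nu,\qquad h=\psi(\zeta)\nu.
\]
On the unit circle, $|1-\rho\zeta|^2=\rho|1-\zeta|^2+\eta^2$ and $(1-\bar\zeta)\zeta^2\phi=-f$. Parseval's identity therefore gives
\[
\|d\|^2-\|g\|^2-\|h\|^2=(1-\bar\sigma^2)\|\nu\|^2-\frac{\eta^2}{\rho}\|\phi(\zeta)\nu\|^2.
\]
For small $\eta$, this is at least $\frac12(1-\bar\sigma^2)\|\nu\|^2$. Since $\|\nu\|\ge\eta\|d\|/2$, the strategy is $1$-contractive.

\emph{(b)} Let $\tilde c$ consist of the first $T$ terms of the power series of $c(\zeta)/(1-\rho\zeta)$. Its coefficients lie in $[0,c(1)]$, so $\|\tilde c(\zeta)e\|\le C_0\|e\|$ with $C_0=Tc(1)$. The rest of the series is $\zeta^T$ times a stable filter. Hence, if $e$ is a bounded causal linear function of $d$, a strictly causal $v$ can reduce a term $c(\zeta)(1-\rho\zeta)^{-1}e$ in $h$ to $\tilde c(\zeta)e$. Take $\eta$ so small that $\sigma^2+\eta C_0^2<1$.

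For the first strategy, let $r_t=\alpha\nu_{t-1}$, and choose $v$ as above with $e=\eta d$. Then $g=\alpha d$ and $h=\eta\tilde c(\zeta)d$. The total cost is at most $(\rho+\eta^2C_0^2)\|d\|^2$, and $\rho+\eta^2C_0^2<1$.

For the second strategy, let $r_0=r_1=0$ and $r_t=\alpha\nu_{t-1}$ for $t\ge2$. Set $e_0=0$, $e_1=\nu_1$, and $e_t=\eta d_t$ for $t\ge2$. Then $\nu$ is the sum of $(1-\rho\zeta)^{-1}e$ and an impulse of size $\nu_0$ at time zero. We may therefore choose $v$ so that
\[
h_t=c_t\nu_0+(\tilde c(\zeta)e)_t,
\]
where $c_t=0$ for $t\ge T$. For $t\in\{0,1\}$, substitution in \eqref{eq:plant} gives $d_t^2-g_t^2=(\nu_t^2-\rho\nu_{t-1}^2)/\eta$. For $t\ge2$, we have $d_t^2-g_t^2=\eta d_t^2$. Hence
\[
\|d\|^2-\|g\|^2=\nu_0^2+\|e\|^2/\eta.
\]
The last two terms of \eqref{eq:wcost} sum to at most
\[
\big(\sigma|\nu_0|+C_0\|e\|\big)^2\le(\sigma^2+\eta C_0^2)\big(\nu_0^2+\|e\|^2/\eta\big).
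\]
Thus $\|d\|^2$ exceeds \eqref{eq:wcost} by at least a positive multiple of $\nu_0^2+\|e\|^2/\eta$. Since $d$ is a bounded linear function of $(\nu_0,e)$, the strategy is $\theta$-contractive. \hfill$\square$

\section{Proof of Lemma~\ref{le:reg}}
Since $A$ is Schur stable, the map $(x_0,u,w)\mapsto x$ is bounded on $\ell_2$ and continuous in $\epsilon$ in operator norm. We can thus fix $\delta\in(0,\frac12)$ such that the strategies of Lemma~\ref{le:strat} satisfy their versions of \eqref{eq:contr} with $\kappa=1-2\delta$ for all small $\epsilon\ge0$. Constants in this proof do not depend on $\epsilon$. We use twice the inequality
\begin{equation}\label{eq:elem}
\big(X+\sqrt{1-2\delta}\,Y\big)^2-Y^2\le X^2/(2\delta),\qquad X,Y\in\R.
\end{equation}

\emph{Step 1: The terminal weight.} For $\epsilon>0$, Assumption~\ref{a1} holds because $A$ is Schur stable. To construct $P$, we use the standard value iteration \cite{basar}, namely $P^{(0)}=0$ and
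\[
|x|_{P^{(k+1)}}^2=\min_u\max_w\big\{\ell(x,u)+|Ax+Bu+E_\epsilon w|_{P^{(k)}}^2-|w|^2\big\}.
\]
As long as they are well defined, the iterates are nondecreasing and satisfy $|x|_{P^{(k)}}^2\ge J_k^c(x,0)$. Moreover, for every strictly causal map $w\mapsto u$,
\begin{equation}\label{eq:dp}
|x_0|_{P^{(k)}}^2\le\sup_{w\in\ell_2}\sum_{t\ge0}\big(\ell(x_t,u_t)-|w_t|^2\big).
\end{equation}
Indeed, the disturbance can play the maximizers of the recursion for $k$ steps and zero afterwards.

Apply \eqref{eq:dp} at the state $E_\epsilon w_0$ to the continuation of the $1$-contractive strategy from time one. This gives $E_\epsilon^\top P^{(k)}E_\epsilon\preceq(1-2\delta)I$, so the next iterate is well defined. From an arbitrary state $x$, the same strategy costs at most $(C|x|+\sqrt{1-2\delta}\,\|w\|)^2$. By \eqref{eq:elem} and \eqref{eq:dp}, the iterates are bounded uniformly in $k$ and $\epsilon$. Their limit $P_\epsilon\succeq Q$ satisfies Assumption~\ref{a2} with $\gamma_f=1$ after the change of state, and it satisfies \eqref{eq:dp}. We pass to a sequence $\epsilon\downarrow0$ along which $P_\epsilon\to P_0$.

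\emph{Step 2: Concavity.} For $t<T$, the term $|x_t|_{Q_0}^2$ does not depend on $\bu$. Hence the quadratic form $J_T-J_T^c$ is $O(\epsilon)$, and $F$ converges to
\[
F_0(x,\bu,\bw)=|x_T|_{P_0}^2-|\bw|^2,
\]
with $x_T$ computed at $\epsilon=0$. This proves (i).

Next, start from the origin with $\bu=\bM\bw$, and apply \eqref{eq:dp} at $x_T$ to the continuation of the $\theta$-contractive strategy. This gives $\theta J_T+|x_T|_{P_\epsilon}^2\le(1-2\delta)|\bw|^2$. Therefore
\[
F+\theta J_T^c=(1-\theta)(J_T-J_T^c)+\theta J_T+|x_T|_{P_\epsilon}^2-|\bw|^2\le(C\epsilon-2\delta)|\bw|^2,
\]
which proves (ii).

\emph{Step 3: Uniqueness of the stationary point.} If $x=0$ and $w=0$, then $g_{k+L}=r_k$ and $h_{k+T-1}=v_k$. For $0\le k<T$, these outputs are charged at time $T$ or later, and later inputs cannot change them. Since $|x_T|_{P_\epsilon}^2\ge J_k^c(x_T,0)$ for every horizon $k$, we get $F_0(0,\bu,0)\ge|\bu|^2$.

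Thus $F_0(0,\cdot,\cdot)$ is positive definite on $\U\times\{0\}$. By (ii), it is negative definite on the graph of $\bM$. These are complementary subspaces of $\U\times\R^{nT}$, so the Hessian on this space is nonsingular. The stationary point is therefore unique for small $\epsilon$, it is linear in $x$, and it converges to that of $F_0$.

\emph{Step 4: The stationary point of $F_0$.} The output $g_0=\alpha(d_0-\nu_{-1})+r_{-L}$ is a linear function of $x_T$, and it does not depend on $\bu\in\U$. Since $P_0\succeq Q_0$, we can write
\[
F_0=g_0^2-|\bw|^2+G(x_T),
\]
where $G$ is a nonnegative quadratic form. The part $g_0^2-|\bw|^2$ is stationary when
\[
d_0=(\alpha r_{-L}-\rho\nu_{-1})/\eta
\]
and all other entries of $\bw$ vanish. Extend this disturbance by zero. Then $\nu_k=\rho^k\alpha r_{-L}$ for $k\ge0$. The square summable inputs
\begin{equation}\label{eq:inputs}
r_{k-L}=\alpha\nu_{k-1}\quad(k\ge1),\qquad v_k=-\sum_{j=0}^{T-1}c_j\nu_{k+T-1-j}\quad(k\ge0)
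\end{equation}
give $g_k=0$ for $k\ge1$ and $h_k=0$ for $k\ge T-1$. Let $x_T^\star$ be the resulting state at time $T$.

For $\epsilon>0$, start from $x_T^\star$ and apply the sum of the tail of \eqref{eq:inputs} and the $1$-contractive strategy. The cost is at most $g_0^2+(C\sqrt\epsilon\,|x|+\sqrt{1-2\delta}\,\|w\|)^2$. By \eqref{eq:elem} and \eqref{eq:dp}, $|x_T^\star|_{P_\epsilon}^2\le g_0^2+O(\epsilon)$, so $G(x_T^\star)=0$. A nonnegative quadratic form has zero gradient wherever it vanishes. We have thus found the stationary point of $F_0$.

If $L=0$, then $r_{-L}=r_0=0$, and all inputs in \eqref{eq:inputs} vanish. This completes the proof of (iii).

\emph{Step 5: The trajectories.} Let $K_0=\lim K_\epsilon$. If $L=0$, then $K_0=0$. If $L=1$, then $K_0$ sets $r_t=\rho r_{t-1}$ and makes $v_t$ a multiple of $r_{t-1}$. In both cases, $A+BK_0$ has eigenvalues in $\{0,\rho\}$, and the input vanishes along the trajectory from the origin. Under $w_t\equiv\bar w$, we obtain $\nu_t\to1$, $g_t\to0$, and $h_t\to c(1)$. Exponential stability is uniform near $A+BK_0$, and the equilibrium is continuous in the gain. This proves (iv).

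For (v), apply $(r_t,v_t)=(0,-c(1))$ for $t<N$ and zero afterwards. The trajectory does not depend on $\epsilon$. Until time $N$, it converges exponentially to an equilibrium with $g=h=0$, and it then decays exponentially to zero. Its cost is at most $C(\epsilon N+1)$. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
The upper bounds are Corollary~\ref{cor:unc} and Theorem~\ref{th:upper}. For the lower bounds, we identify the closed loop through the following test.

\emph{Optimality test.} Let $\pi\in\Pi_\theta(x)$ and $\bo\in\W^T$. Let $\U'$ be a subspace of input sequences that contains the range of the linear part of $\pi$, and that contains $\pi'(\bo)$ for all $\pi'\in\Pi_\theta(x)$. If $(\pi(\bo),\bo)$ is stationary for $F(x,\cdot,\cdot)$ on $\U'\times\R^{nT}$, then $\pi$ is a minimizer of \eqref{eq:V}. Indeed, concavity and convexity give, for all $\bw\in\W^T$ and $\pi'\in\Pi_\theta(x)$,
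\[
F(x,\pi(\bw),\bw)\le F(x,\pi(\bo),\bo)\le F(x,\pi'(\bo),\bo).
\]

\emph{(a)} Take $L=1$ and $c_k=\sigma/\sqrt T$ with $0<\sigma<1$, so that $c(1)^2=\sigma^2T$. Apply Lemmas~\ref{le:strat}(a) and~\ref{le:reg}. Let $\W$ be a centered box that contains $\bar w$ and all blocks of $\bO_\epsilon x_t$ along the bounded trajectory in Lemma~\ref{le:reg}(iv). At each state $x$ of this trajectory, the plan
\begin{equation}\label{eq:plan}
\pi(\bw)=\bU_\epsilon x+\bM(\bw-\bO_\epsilon x)
\end{equation}
belongs to $\Pi_1(x)\subseteq\Pi_\theta(x)$ and passes the test. The scheme therefore applies $K_\epsilon x$.

Let $w_t=\bar w$ for $t<N$ and $w_t=0$ afterwards. Then $\|w\|^2=N$ and $J_\infty(w)\ge j_\epsilon N-o(N)$. Lemma~\ref{le:reg}(v) gives $\overline\gamma^2\ge j_\epsilon-C\epsilon$. Letting $\epsilon\to0$ and then $\sigma\to1$ proves (a).

\emph{(b)} Take $L=0$. If $\theta>0$, let $\Gamma=1+(T-1)/\theta$ and $0<\sigma<1$, and set
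\[
c_0=\dots=c_{T-2}=\frac{\sigma}{\theta\sqrt\Gamma},\qquad c_{T-1}=\frac{\sigma}{\sqrt\Gamma},
\]
so that $c(1)^2=\sigma^2\Gamma$. If $\theta=0$, let $c_{T-1}=\frac12$ and let the other coefficients be arbitrarily large. In both cases, Lemmas~\ref{le:strat}(b) and~\ref{le:reg} apply. Fix $\lambda>0$ and take the product of \eqref{eq:reg} and \eqref{eq:aux}. The terminal weight and $K_f$ are block diagonal, and $F$ and the clairvoyant costs are sums over the two subsystems.

\emph{The appended subsystem.} For \eqref{eq:aux}, Assumptions~\ref{a1} and~\ref{a2} hold with $\gamma_f=1$, $P=\operatorname{diag}(\frac56,\frac12)$, and $\bar P=\operatorname{diag}(5,1)$. The $\mathcal H_\infty$ law is $q=-\frac23a$. Let $\bM'$ be the linear part of the plan generated by this law. Starting from the origin, \eqref{eq:diss} is strict at the first nonzero disturbance, because $P\prec I$. Hence $\bM'$ satisfies \eqref{eq:qmi} strictly for all $\bw\ne0$.

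Under zero disturbance, the inputs $q_0=-a_0/2$ and $q_k=0$ for $k\ge1$ are clairvoyant optimal, and they bring the state to zero in two steps. At this point, the nonnegative forms $J_T-J_T^c$, $|x_T|_P^2$, and $|\bw|^2$ of the subsystem all vanish. It is therefore a stationary point of the subsystem's objective.

\emph{Candidate plans.} Let $\mathcal S$ consist of the states $(x,a,b)=(0,0,0)$ and $(0,\lambda,\lambda)$, and of the states $(x_t,\lambda,\frac32\lambda)$ with $x_t$ as in Lemma~\ref{le:reg}(iv). Let $\W$ be the product of $[-\lambda,\lambda]^2$ and a box chosen as in (a). At a state in $\mathcal S$, control the appended subsystem by
\[
q_0=-a/2,\qquad q_k=-\tfrac23w_{k-1}^a\quad(k\ge1).
\]
Control the first subsystem by \eqref{eq:plan}, with one modification. In \eqref{eq:plan}, the input $r_1$ is a constant $r_1^\star$, by the choice of $\bM$. We replace it by
\[
r_1=r_1^\star\,(1-w_0^b/\lambda).
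\]
The stationary disturbance has $w_0^b=0$, so the plan still passes through the stationary points of both subsystems. Its linear part differs from $\operatorname{diag}(\bM,\bM')$ in a single entry, of magnitude $|r_1^\star|/\lambda$. By Lemma~\ref{le:reg}(iii) and (iv), this entry tends to zero uniformly on $\mathcal S$ as $\epsilon\to0$. By Lemma~\ref{le:reg}(i) and (ii) and the strict inequality for $\bM'$, all candidate plans satisfy \eqref{eq:qmi} once $\epsilon$ is small. Fix such an $\epsilon$.

\emph{The constraint sets.} The trajectories of the candidate plans are bounded uniformly over $\mathcal S$ and $\W^T$. They satisfy
\[
b_1\le\tfrac12\lambda+w_0^b,\qquad |b_k|=\big|\tfrac13w_{k-2}^a+w_{k-1}^b\big|\le\tfrac43\lambda\quad(2\le k\le T).
\]
Since $Q\succ0$, \eqref{eq:diss} shows that $A_f$ is a strict contraction in the $P_\epsilon$ norm for the first subsystem. Every sufficiently large sublevel set $\mathcal E$ of this norm is therefore robustly invariant under $K_f$, and contains the first subsystem's terminal states under all candidate plans. Fix such a set and let
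\[
\Z_f=\mathcal E\times[-\lambda,\lambda]\times\big[-\tfrac43\lambda,\tfrac43\lambda\big].
\]
Define $\Z$ by \eqref{eq:Z}, with $\Lambda$ so large that $\Lambda\lambda/6$ bounds $|r|$ along all candidate plans and under $K_f$ on $\Z_f$. Then Assumption~\ref{a3} holds, and the candidate plans end in $\Z_f$. They satisfy \eqref{eq:Z} at step zero because $r_0=0$, at step one because $|r_1|=|r_1^\star|(\lambda-w_0^b)/\lambda\le\Lambda(\frac32\lambda-b_1)$, and at later steps because $b_k\le\frac43\lambda$. All candidate plans are thus feasible.

\emph{The closed loop.} At the states of $\mathcal S$ with $b=\frac32\lambda$, every feasible plan has $r_0=0$. The optimality test then applies with $\U'=\{r_0=0\}$. At the two remaining states, the first subsystem is at the origin, where zero is stationary with respect to all inputs. The test then applies with $\U'$ equal to the whole input space. Hence, on $\mathcal S$, the scheme applies $(r,v)=K_\epsilon x$ and $q=-a/2$.

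Starting from the origin, apply the disturbance $(0,\lambda,\lambda)$ twice, then $(\bar w,\lambda,\lambda)$ for $N$ steps, and zero afterwards. The state stays in $\mathcal S$ up to time $N+2$, so $J_\infty(w)\ge j_\epsilon N-o(N)$. By \eqref{eq:diss}, the clairvoyant cost of the appended subsystem is at most $2\lambda^2(N+2)$. Using Lemma~\ref{le:reg}(v) and letting $N\to\infty$, we obtain
\[
\overline\gamma^2\ge\frac{j_\epsilon-C\epsilon-2\lambda^2}{1+2\lambda^2}.
\]
Letting $\epsilon\to0$ and then $\lambda\to0$ shows that the supremum in (b) is at least $c(1)^2$. This is arbitrarily close to $1+(T-1)/\theta$ if $\theta>0$, and arbitrarily large if $\theta=0$. \hfill$\square$

\end{document}
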